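# THE EXACT STEPSIZE THRESHOLD AND A FRACTIONAL BROWNIAN LIMIT FOR THE MODE OF THE RECURSIVE KERNEL DENSITY ESTIMATOR UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

Ben Khadher and Slaoui gave an almost sure rate for the mode of the recursive kernel density estimator on $\mathbb R^d$. With bandwidth $n^{-a}$ and stepsize $c/n$, they require $c>\min\{2a,b\}$, where $b=(1-ad)/2$. We determine how far this requirement can be relaxed. We assume a smooth kernel, a $C^2$ density with a nondegenerate interior mode, bounded joint densities and sufficiently fast polynomial strong mixing. When $a>1/(d+4)$, their rate is guaranteed if and only if $c\ge b$. When $a\le 1/(d+4)$, it is guaranteed if and only if $c>a$. Strictly below these thresholds we find the exact rate, which is polynomially slower. If $a>1/(d+4)$ and $H=(b-c)/a$ lies in $(0,1)$, the rescaled error converges in law to the maximizer of a fractional Brownian field of index $H$ with parabolic drift, and it obeys a compact law of the iterated logarithm.

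*2020 Mathematics Subject Classification.* 62G07; 62L20; 60F15; 60G22.

*Key words and phrases.* Mode; Stochastic approximation; Strong mixing; Lower bound; Fractional Brownian field.

## 1. Introduction

A recursive density estimator is updated at each observation, and its stepsize decides how fast the early observations are forgotten. If they are forgotten too slowly, the estimator loses accuracy. In this work we measure that loss for the estimation of the mode, and we locate the point at which it begins.

Let $X_1,X_2,\dots$ be random vectors of $\mathbb R^d$ with a common density $f$, and let $\theta$ maximize $f$ on a compact set $\Omega$. Given a kernel $K$, bandwidths $(h_n)$, stepsizes $(\gamma_n)$ and a constant $f_0$, the estimator of [13] is

$$f_n(x)=(1-\gamma_n)f_{n-1}(x)+\gamma_nK_{h_n}(x-X_n),\qquad K_h(x)=h^{-d}K(x/h).\tag{1}$$

The mode is estimated by any measurable choice of

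$$\theta_n\in\arg\max_{x\in\Omega}f_n(x).\tag{2}$$

The observations need not be stationary, and they may be dependent in the following sense.

**Definition 1.1.** Let $\alpha(n)$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over $k\ge1$, $E\in\sigma(X_i,i\le k)$ and $E'\in\sigma(X_i,i\ge k+n)$. The sequence is *strongly mixing* when $\alpha(n)\to0$.

For $h_n=n^{-a}$ and $\gamma_n\sim c/n$, Proposition 2.2 of Ben Khadher and Slaoui [2] gives, under strong mixing, the almost sure bound

$$|\theta_n-\theta|=O\big(n^{-\min\{a,\,(1-ad)/4\}}(\log n)^{1/4}\big).\tag{3}$$

Their hypothesis (A2)(iii), inherited from [13], asks that the *gain* $c$ exceed $\min\{2a,(1-ad)/2\}$. We look for the exact set of gains for which (3) holds, and for the behaviour of $\theta_n$ outside this set.

For independent data and smooth kernels, the non-recursive mode estimator satisfies a central limit theorem ([15]) and a law of the iterated logarithm ([12]). The closest results for (2) are those of [14], where both theorems are proved for $\gamma_n=1/n$ and suitable $a<1/(d+4)$. None of [2], [13] and [14] covers small gains. For the scalar Robbins–Monro algorithm, small gains are known to give either an almost sure limit or a normal limit with an extra logarithm ([11]).

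Both of these regimes occur for (2). A third one occurs as well, on a whole interval of gains, and to our knowledge it is new. Its limit is the maximizer of a fractional Brownian field with parabolic drift. Brownian motion with such a drift arises from discontinuous kernels ([4], [9]), and a corresponding law of the iterated logarithm was obtained for the Grenander estimator in [8]. Fractional versions arise from long-range dependence ([1]). Here the kernel may be analytic and the data independent. The roughness comes from the superposition of all past bandwidths in (1), as in the construction of fractional Brownian motion from pulses ([6]).

Section 2 states the assumptions and results. Section 3 works out an example, Section 4 concludes, and Section 5 contains the proofs.

## 2. Assumptions and main results

For $0<a<1/d$ and $c>0$, put

$$b=\frac{1-ad}{2},\qquad H=\frac{b-c}{a},\qquad \eta=\frac{\min\{a,b\}}4.\tag{4}$$

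Note that $a>1/(d+4)$ is equivalent to $b<2a$. We work under the following assumptions.

**(A1)** $K$ is a probability density of class $C^3$ with $\int zK(z)dz=0$ and $\int|z|^2K(z)dz<\infty$. Its partial derivatives of orders $0$ to $3$ are bounded and integrable.

**(A2)** $h_n=n^{-a}$, $0<\gamma_n<1$ and $\gamma_n=c/n+O(n^{-2})$.

**(A3)** $f$ is of class $C^2$ on $\mathbb R^d$, and its partial derivatives of orders $0$ to $2$ are bounded.

**(A4)** The pairs $(X_k,X_l)$, $k\ne l$, have uniformly bounded densities.

**(A5)** $\alpha(n)=O(n^{-\nu})$ for some $\nu\ge(d+5+9a/b)/\eta$.

**(A6)** $\theta$ is the only maximizer of $f$ on $\Omega$, it is interior to $\Omega$, and $A=-D^2f(\theta)$ is positive definite.

*Remark 2.1.* The Gaussian kernel satisfies (A1), and every geometrically mixing sequence satisfies (A5). Apart from the gain, which is now arbitrary, we ask for more regularity and a larger mixing exponent than (A1)–(A6) of [2]. We use neither hypothesis (A7) nor any result of that paper. The nondegeneracy in (A6) is implicit in its proof of (3).

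Write $Q(u)=u^\top Au/2$. For $0<H<1$, let $B$ be the continuous centered Gaussian field on $\mathbb R^d$ with $B(0)=0$ and $\mathbb E(B(t)-B(t'))^2=v(t-t')$, where

$$v(t)=\frac{c^2f(\theta)}{a}\int_0^\infty r^{-2H-1}\,\|K(\cdot+rt)-K\|_{L^2}^2\,dr.\tag{5}$$

The function $v$ is positive away from $0$ and homogeneous of degree $2H$. Thus $B$ is a fractional Brownian field of index $H$, and it is isotropic when $K$ is radial. Let $\mathcal U$ be the unit ball of its reproducing kernel Hilbert space $\mathcal H$, and set

$$\mathcal C=\{u\in\mathbb R^d:\ u\text{ maximizes }g-Q\text{ for some }g\in\mathcal U\}.$$

**Proposition 2.1.** *Assume (A1)–(A6), $a>1/(d+4)$ and $b-a<c<b$. Let $\rho=c/(2-H)$. Then $\rho<b/2$ and*

$$n^{\rho}(\theta_n-\theta)\xrightarrow{\ \mathcal D\ }\arg\max_{u\in\mathbb R^d}\{B(u)-Q(u)\}.$$

*Moreover, almost surely, the sequence*

$$\frac{n^{\rho}(\theta_n-\theta)}{(2\log\log n)^{1/(4-2H)}}$$

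*is bounded and its set of limit points is $\mathcal C$. This set is a compact neighbourhood of $0$.*

The next result covers the gains that are smaller still.

**Proposition 2.2.** *Assume (A1)–(A6) and $c<a$.*

*(i) If $c<b-a$, then $n^c(\theta_n-\theta)$ converges almost surely to a random vector which is almost surely nonzero.*

*(ii) If $c=b-a$, then, with the positive definite matrix $\Sigma=\int\nabla K\,\nabla K^\top$,*

$$\frac{n^c}{\sqrt{\log n}}(\theta_n-\theta)\xrightarrow{\ \mathcal D\ }\mathcal N\Big(0,\frac{c^3f(\theta)}{a}A^{-1}\Sigma A^{-1}\Big).$$

We can now give the exact range of validity of (3), boundary cases included.

**Proposition 2.3.** *Assume (A1)–(A6).*

*(i) Let $a>1/(d+4)$. Then (3) holds almost surely if $c\ge b$, and fails almost surely if $c<b$.*

*(ii) Let $a\le1/(d+4)$. Then (3) holds almost surely if $c>a$, and fails almost surely if $c<a$. If $c=a$, there is a density satisfying (A3) and (A6) for which (3) fails almost surely with independent observations.*

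Hence the threshold of [2] can be halved when $a\le1/(d+4)$. When $a>1/(d+4)$, only its endpoint can be added.

## 3. An example

Take $d=1$, the standard Gaussian kernel, $h_n=n^{-1/4}$ and $\gamma_n=c/n$ with $0<c<1$, and assume (A3)–(A6). Then $b=3/8$ and $H=3/2-4c$. The three propositions give Table 1.

| Gain | Order of $\theta_n-\theta$ | Nature of the result |
|---|---|---|
| $c<1/8$ | $n^{-c}$ | nonzero almost sure limit |
| $c=1/8$ | $n^{-1/8}\sqrt{\log n}$ | normal limit |
| $1/8<c<3/8$ | $n^{-2c/(1+8c)}$ | fractional Brownian argmax limit |
| $c\ge3/8$ | $O(n^{-3/16}(\log n)^{1/4})$ | almost sure bound (3) |

TABLE 1. The effect of the gain. Every index $H\in(0,1)$ occurs in the third row.

For $c=1/4$ we have $H=1/2$. Since $\|K(\cdot+r)-K\|_{L^2}^2=\pi^{-1/2}(1-e^{-r^2/4})$, formula (5) gives $v(t)=f(\theta)|t|/8$. By Brownian scaling,

$$n^{1/6}(\theta_n-\theta)\xrightarrow{\ \mathcal D\ }\Big(\frac{f(\theta)}{2f''(\theta)^2}\Big)^{1/3}\arg\max_u\{B_0(u)-u^2\},$$

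where $B_0$ is a standard two-sided Brownian motion. This is Chernoff's distribution, obtained with an analytic kernel and at the rate $n^{1/6}$. For $B_0$ and the drift $u^2$, the variational problem defining $\mathcal C$ has the value $(3/4)^{1/3}$ ([8], Theorem 1 and Lemma 3). Therefore

$$\limsup_{n\to\infty}\frac{n^{1/6}|\theta_n-\theta|}{(2\log\log n)^{1/3}}=\Big(\frac{3f(\theta)}{8f''(\theta)^2}\Big)^{1/3}\quad\text{a.s.}$$

## 4. Conclusion

Under (A1)–(A6), we have found all the gains for which the rate of [2] is guaranteed. Strictly below the threshold, the loss is polynomial for every density and every process satisfying these assumptions. Just below it, when $a>1/(d+4)$, the gain determines both the rate and the Hurst index of the limit field. We have not tried to minimize the exponent in (A5), and we have not identified a limit law at $c=b$.

## 5. Proofs

We take $\theta=0$, let $r_0$ be the diameter of $\Omega$, and write $J=\lfloor\log n/\log2\rfloor$. The letters $C$ and $\kappa$ denote positive constants, and $\Lambda$ an almost surely finite random constant. All three may change from line to line. The symbols $O$ and $o$ are understood almost surely.

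By (A2), $\pi_n=\prod_{k\le n}(1-\gamma_k)=\pi_*n^{-c}(1+O(1/n))$ for some $\pi_*>0$. Put

$$w_k=\frac{\pi_*\gamma_k}{\pi_k}=ck^{c-1}(1+O(1/k)),\qquad \varepsilon_n=\Big(\sum_{k\le n}w_k\Big)^{-1}\sim n^{-c},\qquad Z_k(t)=K_{h_k}(t-X_k).$$

Solving (1) shows that $\theta_n$ maximizes on $\Omega$ the function

$$\Psi_n=f+\varepsilon_n(V_n+W_n),\qquad V_n=\sum_{k\le n}w_k(K_{h_k}*f-f),\qquad W_n=\sum_{k\le n}w_k(Z_k-\mathbb EZ_k).\tag{6}$$

Since $\|\nabla(K_h*f-f)\|_\infty\le Ch$, we have

$$\beta_n:=\varepsilon_n\|\nabla V_n\|_\infty=\begin{cases}O(n^{-\min\{a,c\}})&\text{if }c\ne a,\\ O(n^{-a}\log n)&\text{if }c=a.\end{cases}\tag{7}$$

Assumption (A6) gives $f(0)-f(t)\ge\kappa|t|^2$ on $\Omega$. Hence $\Psi_n(\theta_n)\ge\Psi_n(0)$ implies

$$\kappa|\theta_n|^2\le\beta_n|\theta_n|+\varepsilon_n\big(W_n(\theta_n)-W_n(0)\big).\tag{8}$$

We call the variables $\xi_k=\phi_k(X_k)-\mathbb E\phi_k(X_k)$ *admissible* if $\|\phi_k\|_\infty\le Ck^{-b}$ and $\|\phi_k\|_{L^1}\le Ck^{b-1}$. By (A3) and (A4), two admissible families satisfy

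$$|\xi_k|\le Ck^{-b},\qquad\mathbb E|\xi_k\xi_k'|\le Ck^{-1},\qquad\mathbb E|\xi_k\xi_l'|\le Ck^{-1-ad}\quad(k/2\le l<k).\tag{9}$$

We also use the classical inequality $|\mathrm{Cov}(U,U')|\le4\alpha(q)\|U\|_\infty\|U'\|_\infty$ for real variables separated by a time gap $q$.

Three lemmas serve throughout. The first is Theorem 6.2 and inequality (6.19b) of [17].

**Lemma 5.1.** *(Fuk–Nagaev) Let $\xi_1,\dots,\xi_N$ be centered and bounded by $M$, with mixing coefficients at most $C_1n^{-\nu}$, $\nu>1$. Let $s^2\ge\sum_{k,l}|\mathrm{Cov}(\xi_k,\xi_l)|$. For $\lambda>0$ and $r\ge1$,*

$$\mathbb P\Big(\max_{m\le N}\Big|\sum_{k\le m}\xi_k\Big|\ge4\lambda\Big)\le4\Big(1+\frac{\lambda^2}{rs^2}\Big)^{-r/2}+C(C_1,\nu)\frac Nr\Big(\frac{rM}\lambda\Big)^{\nu+1}.$$

We now split $W_n$ according to scale. Put $\ell_j=2^{-aj}$ for $j\in\mathbb Z$. For $j\ge0$ and $m\in I_j=\{2^j,\dots,2^{j+1}-1\}$, define

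$$Y_{j,m}(u)=\ell_j^{-H}\sum_{k=2^j}^mw_k(Z_k-\mathbb EZ_k)(\ell_ju),\qquad Y_j=Y_{j,2^{j+1}-1}.$$

Then $W_n(t)=\sum_{0\le j<J}\ell_j^HY_j(t/\ell_j)+\ell_J^HY_{J,n}(t/\ell_J)$.

**Lemma 5.2.** *Almost surely, for all $j\ge0$, $m\in I_j$, $|u|\le r_0/\ell_j$ and $i\in\{0,1,2\}$,*

$$|D^iY_{j,m}(u)|\le\Lambda\sqrt{\log(2+j+|u|)}.\tag{10}$$

*Proof of Lemma 5.2.* Let $N=2^j$, and let $U_m$ be a partial derivative of $Y_{j,m}$ of order at most $2$. On $I_j$ we have $\ell_j^{-H}w_k\le CN^{b-1}$ and $1\le\ell_j/h_k\le2$. By (A1), both $U_m(u)$ and $(U_m(u)-U_m(u'))/|u-u'|$ are therefore sums of admissible variables, uniformly in $u$ and $u'$.

For such a sum $S_m$, bound the covariances by (9) at lags up to $N^{ad}$, and by the mixing inequality at larger lags. This shows that $s^2=C$ is allowed in Lemma 5.1. Taking $r=\lambda^2$, we get

$$\mathbb P\big(\max_{m\in I_j}|S_m|\ge4\lambda\big)\le4e^{-\kappa\lambda^2}+CN^{1-b\nu},\qquad1\le\lambda\le j.$$

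Cover the ball $|u|\le r_0/\ell_j$ by $O(N^{ad})$ unit cubes with corners $z\in\mathbb Z^d$. In each cube consider the grids of mesh $2^{-l}$, $0\le l\le j$. Apply the last inequality to the values at the corners, and to the difference quotient between each new point of level $l$ and a nearest point of level $l-1$. Use

$$\lambda=C_2\sqrt{l+\log(2+j+|z|)},$$

which is at most $j$ for large $j$.

If $C_2$ is large, the exponential terms add up to $O(j^{-2})$. There are $O(N^{d+1})$ polynomial terms, and they add up to $O(N^{d+2-b\nu})$. Both bounds are summable in $j$ by (A5). The Borel–Cantelli lemma and summation along the chains give (10) on the finest grid for large $j$. Finally, $U_m$ has the deterministic Lipschitz constant $CN^{1-b}$, so leaving a grid of mesh $1/N$ costs $O(1)$. The finitely many remaining $j$ are absorbed in $\Lambda$. ∎

We record three consequences, valid for $|t|\le r_0$. First,

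$$\ell_j^H|Y_{j,m}(t/\ell_j)-Y_{j,m}(0)|\le\Lambda\,\ell_j^H\min\{1,|t|/\ell_j\}\sqrt{\log(2+j+|t|/\ell_j)}.\tag{11}$$

Next, since $\min\{1,x\}\sqrt{\log(2+j+x)}\le Cx\sqrt{\log(2+j)}$,

$$|W_n(t)-W_n(0)|\le\Lambda|t|\sqrt{\log(2+J)}\sum_{j=0}^J\ell_j^{H-1}.\tag{12}$$

Finally,

$$|W_n(t)|\le\Lambda\sum_{j=0}^J\ell_j^H\sqrt{j+1}.\tag{13}$$

By (13), $\varepsilon_n\sup_\Omega|W_n|=O(n^{-\min\{b,c\}}J^{3/2})$. With (7) and (8), this proves that $\theta_n\to0$ almost surely, for every $c>0$.

The third lemma is a Gaussian comparison. It combines the Lindeberg method for mixing sequences ([16]) with the locally stable derivative bounds of [5]. For $F:\mathbb R^p\to\mathbb C$ of class $C^3$, set

$$\|F\|_\tau=\sup_x\sum_\sigma\sup_{\|y\|_\infty\le\tau}|\partial_\sigma F(x+y)|,$$

where $\sigma$ runs over the ordered tuples of $0$ to $3$ indices.

**Lemma 5.3.** *Let $S=\sum_{k=N}^{N'}\xi_k$, where the $\xi_k\in\mathbb R^p$ have admissible coordinates and $p\le N^{1+3a/b}$. Let $\Gamma$ be a centered Gaussian vector, independent of the data, such that the entries of $\mathrm{Cov}\,\Gamma-\sum_k\mathrm{Cov}\,\xi_k$ are at most $\Delta$ in modulus. Let $F$ be a function, possibly depending on $X_1,\dots,X_{N-1}$, with $\|F\|_\tau\le L$ for $\tau=N^{-b/2}$. Then*

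$$|\mathbb EF(S)-\mathbb EF(\Gamma)|\le CL(N^{-\eta}+\Delta).$$

*Proof of Lemma 5.3.* We may suppose $N$ large. Replace $\xi_k$ by $0$ for $k<N+3N^\eta$. This changes $F(S)$ by at most $CLN^{\eta-b}$, and $\Delta$ by at most $CN^{\eta-1}$. By Gaussian interpolation we may then replace $\Gamma$, at a cost $L\Delta$, by a sum of independent centered Gaussian vectors $\Gamma_k$ with covariances $\Sigma_k=\mathrm{Cov}\,\xi_k$.

Let $S_k$ denote the partial sums. Let $F_k(x)$ be the average of $F(x+\sum_{l>k}\Gamma_l)$ over the Gaussian vectors. Then $\|F_k\|_\tau\le L$, and the difference to be estimated equals

$$\sum_k\mathbb E\big[F_k(S_{k-1}+\xi_k)-F_k(S_{k-1}+\Gamma_k)\big].$$

Fix $k\ge N+3N^\eta$ and put $q=\lfloor k^\eta\rfloor$, so that $k-2q\ge\max\{N,k/2\}$. The vectors $S_l$, $k-2q\le l\le k$, lie within $Cqk^{-b}\le\tau$ of $S_{k-2q}$ in the maximum norm. Let

$$U_\sigma=\sup_{\|y\|_\infty\le\tau}|\partial_\sigma F_k(S_{k-2q}+y)|.$$

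Taylor's formula gives

$$F_k(S_k)-F_k(S_{k-1})=\nabla F_k(S_{k-q})\cdot\xi_k+\tfrac12\xi_k^\top D^2F_k(S_{k-q})\xi_k+e_k,$$

where

$$|e_k|\le\sum_{i,i'}U_{ii'}\sum_{k-q<l<k}|\xi_{k,i}\xi_{l,i'}|+Cqk^{-b}\sum_{i,i',i''}U_{ii'i''}|\xi_{k,i}\xi_{k,i'}|.$$

In every term of these two displays, the factor involving $F_k$ is separated from the factors $\xi$ by a time gap of at least $q$. Factorizing all the expectations therefore costs at most $CLp^3\alpha(q)\le CLk^{-2}$, by (A5). Using (9) and $\sum_\sigma U_\sigma\le L$, we obtain

$$\mathbb E[F_k(S_k)-F_k(S_{k-1})]=\tfrac12\mathbb E\,\mathrm{tr}\big(D^2F_k(S_{k-q})\Sigma_k\big)+O\big(L(qk^{-1-ad}+qk^{-1-b}+k^{-2})\big).$$

The vector $\Gamma_k$ is independent of the data, and $\mathbb E\|\Gamma_k\|_\infty^3\le C(k^{-1}\log k)^{3/2}$. Hence $\mathbb E[F_k(S_{k-1}+\Gamma_k)-F_k(S_{k-1})]$ has the same main term, with an error $O(L(qk^{-1-b}+(k^{-1}\log k)^{3/2}))$. All these errors are $O(Lk^{-1-\eta})$, and we sum over $k\ge N$. ∎

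To apply Lemma 5.3 we need two covariance formulas. Put

$$R(u)=c^2f(0)\int_1^2s^{-2aH-1}\int K(z)K(z+s^au)\,dz\,ds.$$

For $|t|,|t'|\le r$, a change of variables and (A3) give

$$\mathrm{Cov}(Z_k(t),Z_k(t'))=h_k^{-d}\Big\{f(0)\int K(z)K\Big(z+\frac{t-t'}{h_k}\Big)dz+O(h_k+r)\Big\}.$$

Moreover $w_k^2h_k^{-d}=c^2k^{-2aH-1}(1+O(1/k))$. Summing over $I_j$ yields a Riemann sum, whose error is $O(2^{-j}(1+r/\ell_j))$. Thus

$$\ell_j^{-2H}\sum_{k\in I_j}w_k^2\,\mathrm{Cov}(Z_k(t),Z_k(t'))=R\Big(\frac{t-t'}{\ell_j}\Big)+O(\ell_j+r).\tag{14}$$

Similarly, by dominated convergence,

$$w_k^2\,\mathrm{Cov}(\nabla Z_k(0))=k^{-1-2a(H-1)}\big(c^2f(0)\Sigma+o(1)\big).\tag{15}$$

The matrix $\Sigma$ is positive definite, because a probability density cannot be constant along a direction.

### Proof of Proposition 2.1

Here $0<H<1$ and $b<2a$. From $\rho=(b-aH)/(2-H)$ we get $\rho<b/2<a$, and clearly $\rho<c$. We approximate $W_n$ near the mode by $B$, using Theorem 1 of [3].

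**Lemma 5.4.** *(Berkes–Philipp) Let $\mathbf Y_j\in\mathbb R^{p_j}$ be adapted to a filtration $(\mathcal F_j)$, and let $\mu_j$ be laws with characteristic functions $\hat\mu_j$. Suppose that $T_j\ge10^8p_j$ and*

$$\mathbb E\big|\mathbb E[e^{iz\cdot\mathbf Y_j}\mid\mathcal F_{j-1}]-\hat\mu_j(z)\big|\le\lambda_j\qquad(|z|\le T_j).$$

*Then $(\mathbf Y_j)$ can be realized together with independent vectors $\mathbf G_j$ of laws $\mu_j$ so that $\mathbb P(|\mathbf Y_j-\mathbf G_j|\ge\delta_j)\le\delta_j$ for $j\ge2$, where*

$$\delta_j=16p_jT_j^{-1}\log T_j+4\lambda_j^{1/2}T_j^{p_j}+\mu_j(|x|\ge T_j/4).$$

Let $G_j$, $j\in\mathbb Z$, be independent centered stationary Gaussian fields with covariance $R$. By (A1), these fields and their gradients are Lipschitz in $L^2$. Repeat the chaining of Lemma 5.2 with Gaussian tails, over all cubes and all levels. It shows that the $G_j$ satisfy (10) for $i=0,1$, and hence (11), on the whole of $\mathbb R^d$ and with $|j|$ in the logarithm. Consequently

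$$B(t)=\sum_{j\in\mathbb Z}\ell_j^H\big(G_j(t/\ell_j)-G_j(0)\big)\tag{16}$$

converges locally uniformly. Its increments have variance $2\sum_j\ell_j^{2H}(R(0)-R(t/\ell_j))$, and the substitution $r=(2^js)^a$ turns this into (5). So (16) is the field of Section 2.

If $\ell_{i+1}<|t|\le\ell_i$, then (11) bounds the $j$th term of (16) by

$$\Lambda|t|^H2^{-\kappa|j-i|}\sqrt{\log(2+|i|)}.\tag{17}$$

In particular,

$$|B(t)|\le\Lambda|t|^H\sqrt{\log(2+|\log|t||)}\qquad(t\ne0).\tag{18}$$

**Lemma 5.5.** *The data and $B$ can be defined on one probability space so that, almost surely,*

$$W_n(t)-W_n(0)=B(t)+o(|t|^H)+O\big(h_n^H\sqrt{\log n}\big).$$

*The first remainder refers to $t\to0$ and does not depend on $n$. The second is uniform in $|t|\le r_0$.*

*Proof of Lemma 5.5.* By (10), $W_n$ converges on $|t|\le r_0$ to $W(t)=\sum_{j\ge0}\ell_j^HY_j(t/\ell_j)$, with a uniform error $O(h_n^H\sqrt{\log n})$. It remains to compare $W-W(0)$ with (16).

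Let $\delta=1/(4d)$ and $E_j=\{u\in j^{-\delta}\mathbb Z^d:|u|\le j^\delta\}$. This set has $p_j=O(\sqrt j)$ points. We apply Lemma 5.4 with $\mathbf Y_j=(Y_j(u))_{u\in E_j}$, with $\mathcal F_j=\sigma(X_k,k<2^{j+1})$ and $T_j=10^8p_jj^3$, and with $\mu_j$ the law of $(G_j(u))_{u\in E_j}$.

To bound $\lambda_j$, use Lemma 5.3 with $F(x)=\omega e^{iz\cdot x}$, where $\omega$ is an arbitrary $\mathcal F_{j-1}$-measurable variable of modulus one. By (14), $\Delta=O(j\ell_j)$. We may therefore take $\lambda_j=C(p_jT_j)^32^{-\eta j}$. Since $T_j^{p_j}=\exp O(\sqrt j\log j)$, it follows that $\delta_j=O(j^{-2})$.

Using regular conditional distributions, complete the coupled vectors to a copy of the data and to independent fields $G_j$. The Borel–Cantelli lemma and the gradient bounds (10) give

$$\sup_{|u|\le j^\delta}|Y_j(u)-G_j(u)|=O\big(j^{-\delta}\sqrt{\log j}\big).\tag{19}$$

Let $\ell_{i+1}<|t|\le\ell_i$ with $i\to\infty$. The bound (17) holds for the terms of both series, so the indices with $|j-i|>\sqrt{\log i}$ contribute $o(|t|^H)$. For the other indices we have $|t|/\ell_j\le2^{a\sqrt{\log i}}\le j^\delta$. By (19), their total contribution to the difference is

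$$O\big(|t|^H2^{aH\sqrt{\log i}}\,i^{-\delta}\sqrt{\log i}\big)=o(|t|^H).\qquad∎$$

We also need a local Strassen law for $B$. The argument is the classical one, and we include it because $B$ may be anisotropic.

**Lemma 5.6.** *Let $g_r(u)=B(ru)/(r^H\sqrt{2\log\log(1/r)})$. Almost surely, for locally uniform convergence as $r\downarrow0$, the functions $g_r$ approach the compact set $\mathcal U$ and accumulate at each of its points.*

*Proof of Lemma 5.6.* Let $\|\cdot\|$ be the supremum norm on a fixed centered ball, and let $x_0$ be a median of $\|B\|$. Denote by $\Phi$ the standard normal distribution function. We use Borell's inequality and the Cameron–Martin bound (see [10]):

$$\mathbb P(B\in E+\lambda\mathcal U)\ge\Phi\big(\Phi^{-1}(\mathbb P(B\in E))+\lambda\big),\qquad\mathbb P(\|B-g\|\le x_0)\ge\tfrac12e^{-\|g\|_{\mathcal H}^2/2}.\tag{20}$$

The field $B_m=\ell_m^{-H}B(\ell_m\cdot)$ has the law of $B$. By (20), its distance to $(1+\delta)\sqrt{2\log m}\,\mathcal U$ exceeds $x_0$ with probability at most $m^{-(1+\delta)^2}$, for every $\delta>0$. Hence $\mathrm{dist}(g_{\ell_m},\mathcal U)\to0$. The maps $g\mapsto\lambda^{-H}g(\lambda\cdot)$, $2^{-a}\le\lambda\le1$, preserve $\mathcal U$ and are uniformly bounded. Therefore $\mathrm{dist}(g_r,\mathcal U)\to0$.

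Now let $\|g\|_{\mathcal H}<1$. Obtain $B_m'$ from $B_m$ by keeping in (16) only the terms with $|j-m|\le\sqrt{\log m}$. In law, $B_m-B_m'$ is a tail of the convergent series (16), so the median of its norm tends to $0$. Borell's inequality then gives

$$\mathbb P\big(\|B_m-B_m'\|>\delta\sqrt{\log m}\big)\le m^{-2}$$

for large $m$. Together with (20), this shows that the event

$$\|B_m'-\sqrt{2\log m}\,g\|\le x_0+\delta\sqrt{\log m}$$

has probability at least $\frac14m^{-\|g\|_{\mathcal H}^2}$. Along $m=\lfloor k\log k\rfloor$, for large $k$, these events are independent and their probabilities have an infinite sum. The two Borel–Cantelli lemmas give $\liminf_m\|g_{\ell_m}-g\|\le\delta$. We conclude by taking countably many $\delta$, $g$ and balls. ∎

We return to the proposition. For a scale $s=s_n$, define

$$M_n(u)=s^{-2}\big(\Psi_n(su)-\Psi_n(0)\big),\qquad u_n=\theta_n/s.$$

Thus $u_n$ maximizes $M_n$ on $\Omega/s$. We use the two scales

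$$s=\varepsilon_n^{1/(2-H)}\qquad\text{and}\qquad s=\big(\varepsilon_n\sqrt{2\log\log n}\big)^{1/(2-H)}.$$

For both of them, $\rho<\min\{a,c\}$ implies $\beta_n=o(s)$ and $h_n^H\sqrt{\log n}=o(s^H)$. By (6), Taylor's formula and Lemma 5.5,

$$M_n(u)=\varepsilon_ns^{-2}B(su)-Q(u)+o(1+|u|^2),\tag{21}$$

uniformly on any range where $su\to0$. This covers compact sets and the point $u_n$.

*The limit law.* At the first scale, $\tilde B_n=\varepsilon_ns^{-2}B(s\cdot)$ has the law of $B$. Since $M_n(u_n)\ge0$, we eventually have

$$Q(u_n)/4\le1+\sup_u\{\tilde B_n(u)-Q(u)/4\}.$$

The right side is finite by (18), and its law does not depend on $n$. So $(u_n)$ is tight. By (21), $M_n$ converges in law to $B-Q$, uniformly on compact sets. The field $B-Q$ is continuous and tends to $-\infty$. Its increments are nondegenerate, so its maximizer is almost surely unique ([9], Lemma 2.6). The argmax theorem ([9], Theorem 2.7) gives the first assertion.

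*The limit set.* At the second scale, $\varepsilon_ns^{-2}B(s\cdot)=(1+o(1))g_s$. If $|u_n|\ge1$, then (18) gives $|g_s(u_n)|\le\Lambda|u_n|^H$. Hence (21) and $M_n(u_n)\ge0$ show that $(u_n)$ is bounded.

Suppose that $u_n\to u$ along a subsequence. By Lemma 5.6 we may assume that also $g_{s_n}\to g\in\mathcal U$. Then (21) shows that $u$ maximizes $g-Q$, so $u\in\mathcal C$.

Conversely, $s_{n+1}/s_n\to1$, so $(g_{s_n})$ accumulates at every $g\in\mathcal U$. It follows that $u$ is a limit point of $(u_n)$ whenever it is the *unique* maximizer of $g-Q$ for some $g\in\mathcal U$. We show that such points are dense in $\mathcal C$.

By Plancherel's formula, $v(t)=\int|e^{it\cdot y}-1|^2\mu(y)dy$, where

$$\mu(y)=C\int_0^\infty r^{-2H-1-d}|\hat K(y/r)|^2dr\ge\kappa|y|^{-d-2H},$$

because $\hat K$ is continuous and $\hat K(0)=1$. Fourier inversion and the Cauchy–Schwarz inequality then show that $\psi-\psi(0)\in\mathcal H$ for every real Schwartz function $\psi$, with squared norm at most $C\int|\hat\psi(y)|^2|y|^{d+2H}dy$.

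Let $u$ maximize $g-Q$, with $g\in\mathcal U$. Put $\psi(x)=e^{-|x-u|^2}$ and $\tilde g=g+\delta(\psi-\psi(0))$, where $\delta>0$. Then $u$ is the unique maximizer of $\tilde g-Q$. Take $\lambda=\max\{1,\|\tilde g\|_{\mathcal H}\}^{-1/(2-H)}$. The function $\lambda^2\tilde g(\cdot/\lambda)$ has norm $\lambda^{2-H}\|\tilde g\|_{\mathcal H}\le1$, and $\lambda u$ is the unique maximizer of $\lambda^2\tilde g(\cdot/\lambda)-Q$. Since $\lambda\to1$ as $\delta\to0$, the limit set of $(u_n)$ is exactly $\mathcal C$. In particular $\mathcal C$ is compact.

Finally, let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on the unit ball. For small $u$, the function $g(x)=\chi(x)\,x^\top Au$ belongs to $\mathcal U$. It satisfies $g-Q\le Q(u)$, with equality at $u$. So $\mathcal C$ is a neighbourhood of $0$. ∎

### Proof of Proposition 2.2

(i) Here $H>1$ and $c<a$. By (10), $\nabla W_n$ converges uniformly on $\Omega$. So does $\nabla V_n$, because $\sum w_kh_k<\infty$. Let $\zeta=\lim\nabla(V_n+W_n)(0)$. Since $\theta_n\to0$, we eventually have $\nabla\Psi_n(\theta_n)=0$, that is,

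$$(A+o(1))\theta_n=\varepsilon_n(\zeta+o(1)).$$

Hence $n^c\theta_n\to A^{-1}\zeta$.

It remains to show that the first coordinate $\zeta_1$ is almost surely nonzero. Write $N^{a(H-1)}\zeta_1=\zeta'+\sum_{k\ge N}\xi_k$, where $\zeta'$ depends only on $X_1,\dots,X_{N-1}$ and

$$\xi_k=N^{a(H-1)}w_k\,\partial_1(Z_k-\mathbb EZ_k)(0).$$

These variables are admissible, uniformly in $N$. By (15), the sum of their variances has a positive limit as $N\to\infty$.

Let $\chi\ge0$ be smooth and compactly supported on $\mathbb R$, with $\chi(0)=1$. Apply Lemma 5.3 with $F(x)=\chi((\zeta'+x)/\delta)$ and $\Delta=0$, and let $N'\to\infty$. The Gaussian variable has a bounded density and is independent of $\zeta'$. Therefore

$$\mathbb P(\zeta_1=0)\le C\delta+C\delta^{-3}N^{-\eta}\qquad(0<\delta<1).$$

Let $N\to\infty$ and then $\delta\to0$.

(ii) Here $H=1$ and $\beta_n=O(\varepsilon_n)$. By (8) and (12), eventually $|\theta_n|\le J^2\varepsilon_n$. Let $i$ be the least integer with $\ell_i\le J^2\varepsilon_n$, and put $m=2^i-1$. Then $\log m\sim(c/a)\log n$, so $i<J$ for large $n$.

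For $|t|\le J^2\varepsilon_n$, we split $W_n(t)-W_n(0)$ into three groups of blocks and use (10) and (11).

- The blocks $j<i$ differ from their linear parts by $O(\sum_{j<i}|t|^2\ell_j^{-1}\sqrt{\log J})=O(|t|\sqrt{\log J})$.
- There are $O(\log J)$ blocks with $j\ge i$ and $\ell_j\ge\varepsilon_n$. Each contributes $O(|t|\sqrt{\log J})$.
- The blocks with $\ell_j<\varepsilon_n$ contribute $O(\varepsilon_n\sqrt{\log J})$ in total.

Define $M_n$ and $u_n$ as above, now with $s=\varepsilon_n\sqrt{\log n}$. We obtain

$$M_n(u)=u\cdot\frac{\nabla W_m(0)}{\sqrt{\log n}}-Q(u)+o(1+|u|^2),\qquad|su|\le J^2\varepsilon_n.$$

The summands of $\nabla W_m(0)$ are admissible. Discard the first $N-1$ of them, and apply Lemma 5.3 with $F(x)=\exp(iz\cdot x/\sqrt{\log n})$ and $\Delta=0$. Let $n\to\infty$ and then $N\to\infty$. By (15),

$$\nabla W_m(0)/\sqrt{\log n}\xrightarrow{\ \mathcal D\ }\mathcal N\big(0,c^3a^{-1}f(0)\Sigma\big).$$

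The inequality $M_n(u_n)\ge0$ makes $(u_n)$ tight, and the argmax theorem concludes. ∎

### Proof of Proposition 2.3

The rate in (3) is $n^{-b/2}(\log n)^{1/4}$ in case (i), and $n^{-a}(\log n)^{1/4}$ in case (ii).

**Step 1: gains below the threshold.** In case (i) with $b-a<c<b$, the bound (3) fails by Proposition 2.1, because $\rho<b/2$ and $\mathcal C\ne\{0\}$. If $c\le b-a$, then $c<b/2<a$ and Proposition 2.2 applies. The ratio of $|\theta_n|$ to the rate in (3) then tends to infinity in probability, so it is almost surely unbounded. In case (ii) with $c<a$, we have $c<a\le b-a$, and Proposition 2.2(i) applies.

**Step 2: gains above the threshold.** In case (i) with $c>b$, we have $H<0$. Then (13) gives $\varepsilon_n\sup_\Omega|W_n|=O(n^{-b}\sqrt{\log n})$, and (7) gives $\beta_n=o(n^{-b/2})$. So (8) yields (3).

In case (ii) with $c>a$, the inequality $b\ge2a$ gives $\ell_j^{H-1}\le2^{j(c-a)}$. By (7), (8) and (12), $|\theta_n|=O(n^{-a}\sqrt{\log\log n})$, which implies (3).

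**Step 3: the boundary $c=b$ in case (i).** Now $H=0$ and all scales contribute equally, so (13) is too crude. We compare the maxima of $W_n$ on two balls instead. Put $r=2^{-bJ/2}$, so that $\varepsilon_n=O(r^2)$ and $\beta_n=o(r)$. By (8) and (13), eventually $|\theta_n|\le Jr$. Define

$$\mathrm{gap}(g)=\max_{|t|\le Jr}g(t)-\max_{|t|\le r}g(t).$$

It suffices to prove that

$$\mathrm{gap}(W_n)=O(\sqrt J).\tag{22}$$

Indeed, compare $\Psi_n(\theta_n)$ with the value of $\Psi_n$ at a maximizer of $W_n$ on the small ball. This gives

$$\kappa|\theta_n|^2\le Cr^2+\beta_n(|\theta_n|+r)+\varepsilon_n\,\mathrm{gap}(W_n),$$

and (22) then yields $|\theta_n|=O(rJ^{1/4})$, which is (3).

*Reduction to a finite vector.* Let $i$ be the least integer with $\ell_i\le r2^{-J^{1/4}}$. Then $i\sim bJ/(2a)$, so $i<J$ for large $J$. By (11), the blocks $j<i$ have total oscillation $O(J^{3/8})$ on the large ball. By (10), the block $j=J$ is $O(\sqrt J)$, uniformly in $n\in I_J$. There remains

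$$S(t)=\sum_{i\le j<J}Y_j(t/\ell_j),$$

which depends on $n$ only through $J$. Its Lipschitz constant is $O(\sqrt J/\ell_J)$. At a cost $O(\sqrt J)$, we may thus take both maxima over the lattice $\mathcal L=\ell_J\mathbb Z^d$, and we do so from now on. For large $J$, the large ball contains $p\le2^J\le N^{3a/b}$ lattice points, where $N=2^i$.

*The Gaussian estimate.* Define $\tilde R$ like $R$, with $K\mathbf 1_{\{|z|\le J^3\}}$ in place of $K$. By (A1), $\|R-\tilde R\|_\infty\le CJ^{-6}$. Let $\Gamma$ be the centered stationary Gaussian field on $\mathcal L$ with covariance $\sum_{i\le j<J}\tilde R(t/\ell_j)$. Its variance $\sigma^2$ is at most $CJ$, and its covariance vanishes for $|t|>2J^3\ell_i$. As in the tightness argument of [7] for branching random walks, we use the presence of many independent copies of a local maximum.

Let $E=\mathcal L\cap[0,\ell_i]^d$. The small ball contains $n_1\ge\kappa(r/(J^3\ell_i))^d$ lattice translates of $E$ at mutual distances greater than $2J^3\ell_i$. The lattice points of the large ball are covered by at most $CJ^{4d}n_1$ translates. Choose $x$ and $z$ such that

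$$\mathbb P(\max_E\Gamma>x)=J/n_1=1-\Phi(z).$$

Since $\log n_1\ge\kappa J^{1/4}$, we have $z\ge\kappa J^{1/8}$. By independence, the maximum on the small ball is at most $x$ with probability at most $e^{-J}$. By Borell's inequality,

$$\mathbb P(\max_E\Gamma>x+\sigma)\le1-\Phi(z+1)\le e^{-z}J/n_1.$$

A union bound over the large ball gives

$$\mathbb P(\mathrm{gap}(\Gamma)>\sigma)\le e^{-J}+CJ^{4d+1}e^{-\kappa J^{1/8}}.\tag{23}$$

*Transfer to $S$.* For $y\in\mathbb R^p$, put

$$\varphi(y)=J^{-1}\log\sum_{|t|\le Jr}e^{Jy_t}-J^{-1}\log\sum_{|t|\le r}e^{Jy_t}.$$

Then $|\varphi-\mathrm{gap}|\le1$. Let $\chi$ be a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The function $F=\chi(\varphi-\sigma)$ satisfies

$$\mathbf 1\{\mathrm{gap}\ge\sigma+3\}\le F\le\mathbf 1\{\mathrm{gap}>\sigma\}.$$

A derivative of order $l\in\{1,2,3\}$ of either term of $\varphi$ is $J^{l-1}$ times a fixed combination of products of Kronecker symbols and of the weights $e^{Jy_t}/\sum_{t'}e^{Jy_{t'}}$. Each such product sums to one over its indices. A shift of maximum norm at most $\tau=N^{-b/2}\le1/J$ multiplies each weight by at most $e^2$. Hence $\|F\|_\tau\le CJ^2$.

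By (14), Lemma 5.3 applies with $\Delta=O(J^{-5})$. It gives

$$\mathbb P(\mathrm{gap}(S)\ge\sigma+3)\le\mathbb P(\mathrm{gap}(\Gamma)>\sigma)+CJ^{-3}.$$

By (23), this is summable in $J$. The Borel–Cantelli lemma proves (22).

**Step 4: the boundary $c=a$ in case (ii).** Let $\omega(x)=(\log(1/x))^{-1/4}$ for small $x>0$, with $\omega(0)=0$. Define

$$f(x)=C_3\,\chi(x)\Big(1-\frac{|x|^2}2+\int_0^{x_1}|y|\,\omega(|y|)\,dy\Big).$$

Here $0\le\chi\le1$ is smooth, equals $1$ near $0$ and is supported in a small ball, and $C_3$ makes $f$ a density. This density satisfies (A3) and (A6), with $\theta=0$ and $A=C_3I$. Take independent observations.

Near $0$, we have $\partial_1f(x)=C_3(-x_1+|x_1|\omega(|x_1|))$. In $\partial_1(K_h*f)(0)=\int K(z)\partial_1f(-hz)dz$, the linear term integrates to zero. The region where the formula is not valid contributes $O(h^2)$, by (A1). The remaining integrand is nonnegative. Restricting it to a bounded set of positive $K$-mass on which $|z_1|$ is bounded below, we get $\partial_1(K_h*f)(0)\ge\kappa h\,\omega(h)$ for small $h$. As $w_kh_k\sim c/k$, it follows that

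$$\partial_1V_n(0)\ge\kappa(\log n)^{3/4}\quad\text{for large }n.$$

Here $H\ge1$, so (15) gives $\mathrm{Var}(\partial_1W_n(0))=O(\log n)$. Therefore

$$\partial_1(V_n+W_n)(0)/\sqrt{\log n}\to\infty\quad\text{in probability.}\tag{24}$$

On the event where (3) holds, $|\theta_n|=O(n^{-a}J^{1/4})$. By (A3) and (10), the second derivatives of $V_n+W_n$ are $O(n^a\sqrt{\log J})$ on the ball $|t|\le J\ell_J$. Also $|\nabla f(\theta_n)|/\varepsilon_n=O(J^{1/4})$. The equation $\nabla\Psi_n(\theta_n)=0$ thus gives, on this event,

$$\partial_1(V_n+W_n)(0)=O\big(J^{1/4}\sqrt{\log J}\big).$$

By (24), the event has probability zero. ∎
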